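\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Sharp large deviations along Maclaurin's chain]{Sharp large deviations for the geometric mean\\ along Maclaurin's chain of inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $1\le p<\infty$ and take a random vector whose direction follows the cone measure or the surface measure on the $\ell_p^n$-sphere. We find the exact asymptotics of the probability that the ratio of its geometric mean to its $k$-th $p$-generalized symmetric mean deviates beyond a threshold $\theta$. The result is uniform over all $1\le k\le n-1$ and all $\theta$ for which $\log(1/\theta)/(1-k/n)$ stays in a compact subset of $(0,\infty)$. The case of $k=1$, fixed $\theta$ and the cone measure is the theorem of Kaufmann and Th\"ale on the arithmetic-geometric mean inequality, whose constant we correct. We also obtain a large deviation principle whenever $k/n$ converges. Fr\"uhwirth, Juhos and Prochno had left this open, even for fixed $k\ge2$.
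\end{abstract}

\maketitle

\section{Introduction and Main Results}

For $x\in[0,\infty)^n$ let $e_k(x)$ be the $k$-th elementary symmetric polynomial and put $M_k(x):=\big(e_k(x)/\binom nk\big)^{1/k}$. Maclaurin's inequalities
\[
M_n(x)\le M_{n-1}(x)\le\dots\le M_1(x)
\]
refine the inequality between the geometric mean $M_n$ and the arithmetic mean $M_1$. Fix $p\in[1,\infty)$ and let $X^{(n)}$ be an almost surely nonzero random vector in $\R^n$. Its \emph{directional distribution} is the law of $X^{(n)}/\|X^{(n)}\|_p$. We assume that this is either the cone probability measure $\mathbf C_{n,p}$ or the normalized surface measure $\mathbf S_{n,p}$ on the $\ell_p^n$-sphere. The first case includes the uniform distribution on the $\ell_p^n$-ball. We study
\[
\cR_{n,k}:=\left(\frac{M_n\big(|X_1^{(n)}|^p,\dots,|X_n^{(n)}|^p\big)}{M_k\big(|X_1^{(n)}|^p,\dots,|X_n^{(n)}|^p\big)}\right)^{1/p},\qquad 1\le k\le n-1.
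\]
Thus $\cR_{n,1}$ is the ratio of the two sides of the $p$-generalized arithmetic-geometric mean (AGM) inequality.

Gluskin and Milman \cite{GM} and Aldaz \cite{Al} showed, for $p=2$ and $p=1$, that the AGM inequality can typically be reversed up to a constant. Kabluchko, Prochno and Vysotsky \cite{KPV} proved a central limit theorem and a large deviation principle (LDP) for $\cR_{n,1}$. Kaufmann and Th\"ale \cite[Theorem 1.1]{KT} refined the LDP to asymptotics of Bahadur--Ranga Rao type \cite{BR}, for the cone measure and a fixed atypical threshold. In that setting $\cR_{n,1}$ is a function of Bartlett's statistic, for which saddlepoint approximations are also known in statistics, see Jensen \cite{Je}.

Much less is known for $k\ge2$. Fr\"uhwirth, Juhos and Prochno \cite{FJP} obtained a central limit theorem, a Berry--Esseen bound and a moderate deviation principle for fixed $k$. They state the LDP as an open problem \cite[Remark 1.5]{FJP}, since the product kernel of the underlying $U$-statistic has no exponential moments. For $k$ proportional to $n$, the law of large numbers for $M_k$ is due to Hal\'asz and Sz\'ekely \cite{HS}, and fluctuations are studied in \cite{vE,Ma,JM}. We know of no large deviation result for $\cR_{n,k}$ with $k\geq2$.

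The aim of this paper is to extend the theorem of Kaufmann and Th\"ale to every $k$, to the surface measure, and to thresholds that may approach the typical value. We need some notation. Put $a:=1/p$ and, for $v\in\R$ and $0<\alpha<1$,
\[
\varphi_\alpha(v):=\frac{\log(1-\alpha+\alpha e^v)-\alpha v}{\alpha(1-\alpha)},\qquad \varphi_0(v):=e^v-1-v,\qquad\varphi_1(v):=e^{-v}-1+v.
\]
This is a normalization of the Hal\'asz--Sz\'ekely kernel of \cite{BIP}. We often write $\varphi$ for $\varphi_\alpha$. Let $\Omega:=\{(\alpha,\lambda)\in[0,1]\times\R:\lambda>-a(1-\alpha)\}$. For $(\alpha,\lambda)\in\Omega$ and $b>0$ put
\[
Z=Z(\alpha,\lambda,b):=\frac{b^a}{\Gamma(a)}\int_\R e^{av-be^v-\lambda\varphi(v)}\dd v.
\]
If $Z<\infty$, let $\nu$ be the probability measure whose density is proportional to the integrand. The symbols $\av{\,\cdot\,}$, $\Var$ and $\Cov$ refer to $\nu$. By Lemma \ref{lem:par} below, for every $\alpha\in[0,1]$ and $t>0$ there is exactly one such pair $(\lambda,b)$ with
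\begin{equation}\label{eq:saddle}
\av{\varphi'}=0,\qquad\av{\varphi}=t.
\end{equation}
With this pair we define the rate $I_\alpha(t):=-\lambda t-\log Z$ and the positive quantities
\begin{gather*}
\sigma^2:=\av{\varphi'^2},\qquad c:=1-\alpha(1-\alpha)\sigma^2,\qquad
\tau^2:=\Var\varphi+\frac{\lambda\Cov(\varphi,\varphi')^2}{c-\lambda\sigma^2},\\
\Delta:=\frac{-\log c}{2\alpha(1-\alpha)},\qquad A:=e^{-\lambda\Delta}\sqrt{\frac{c}{c-\lambda\sigma^2}},
\end{gather*}
where $\Delta:=\sigma^2/2$ if $\alpha\in\{0,1\}$. The directional distribution enters through
\[
S:=1\quad\text{for }\mathbf C_{n,p},\qquad
S:=\Big(\frac{\Gamma(a)}{\Gamma(2-a)}\av{(be^v)^{2-2a}}\Big)^{1/2}\quad\text{for }\mathbf S_{n,p}.
\]
For $\alpha<1$ let $t_\alpha$ be the value of $t$ at which $\lambda=0$, and put $\theta_\alpha:=e^{-(1-\alpha)t_\alpha/p}$. In particular $\theta_0=\exp\big((\psi(a)+\log p)/p\big)$, where $\psi$ is the digamma function. Finally, let $\mathfrak n$ be the standard normal density and
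\[
\Psi(z):=\int_0^\infty e^{-zy}\,\mathfrak n(y)\dd y=e^{z^2/2}\int_z^\infty\mathfrak n(y)\dd y.
\]

\begin{thm}\label{thm:main}
Fix $1\le p<\infty$ and $0<\varepsilon<1$, and let $X^{(n)}$ have directional distribution $\mathbf C_{n,p}$ or $\mathbf S_{n,p}$. For $1\le k\le n-1$ and $\theta\in(0,1)$ evaluate the above quantities at
\[
\alpha=\frac kn,\qquad t=\frac{p\log(1/\theta)}{1-\alpha}.
\]
As $n\to\infty$, the following hold uniformly over all such $k$ and $\theta$ with $\varepsilon\le t\le1/\varepsilon$.
\begin{enumerate}
\item[i)] If $\theta\ge\theta_\alpha$, then $\lambda\ge0$ and
\[
\Pro[\cR_{n,k}>\theta]=S\,A\,\Psi\big(\lambda\tau\sqrt n\big)\,e^{-nI_\alpha(t)}\,(1+o(1)).
\]
\item[ii)] If $\theta\le\theta_\alpha$, then $\lambda\le0$ and
\[
\Pro[\cR_{n,k}<\theta]=S\,A\,\Psi\big(|\lambda|\tau\sqrt n\big)\,e^{-nI_\alpha(t)}\,(1+o(1)).
\]
\end{enumerate}
When $|\lambda|\sqrt n\to\infty$, the factor $\Psi$ may be replaced by $1/(|\lambda|\tau\sqrt{2\pi n})$.
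\end{thm}

One formula thus covers normal, moderate and large deviations. If $k/n$ stays away from $1$, the condition on $t$ says that $\theta$ lies in a compact subset of $(0,1)$. If $k/n\to1$, it allows thresholds with $1-\theta$ of order $1-k/n$. For $k=n-1$, for instance, the theorem describes the reversal of the inequality between the harmonic and the geometric mean. We do not estimate the rate of the $o(1)$ term.

For small $k$ everything is explicit. Given $\theta\in(0,1)$, let $G>0$ solve $\psi(G)-\log G=p\log\theta$. The rate function of \cite{KPV,KT} is
\[
\mathcal I_p(\theta)=(pG-1)\log\theta+G(\log G-1)-\log\Gamma(G)+a(1+\log p)+\log\Gamma(a).
\]

\begin{cor}\label{cor:small}
Let $p$ and $X^{(n)}$ be as in Theorem \ref{thm:main}, let $1\le k=o(\sqrt n)$, and fix $\theta\in(0,1)\setminus\{\theta_0\}$. Then $\Pro[\cR_{n,k}>\theta]$ for $\theta>\theta_0$, and $\Pro[\cR_{n,k}<\theta]$ for $\theta<\theta_0$, equal
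\[
\frac{S\sqrt{pG}}{|G-a|\sqrt{2\pi n\,(\psi'(G)-1/G)}}\,
\exp\Big(-n\,\mathcal I_p(\theta)+\frac{k-1}2\Big(1-\frac1{pG}\Big)\Big)(1+o(1)).
\]
Here $S=1$ for $\mathbf C_{n,p}$, and $S=(pG)^{a-1}\Big(\dfrac{\Gamma(a)\Gamma(G+2-2a)}{\Gamma(2-a)\Gamma(G)}\Big)^{1/2}$ for $\mathbf S_{n,p}$.
\end{cor}

So the sharp asymptotics detect both a fixed $k$ and the choice of measure on the sphere, while the limit theorems of \cite{FJP} for $\cR_{n,k}$ detect neither. The next corollary solves the LDP problem for $\cR_{n,k}$ from \cite{FJP}, and it allows $k$ to grow.

\begin{cor}\label{cor:ldp}
Let $p$ and $X^{(n)}$ be as in Theorem \ref{thm:main}, and let $1\le k_n\le n-1$ with $k_n/n\to\alpha\in[0,1]$. Then $\cR_{n,k_n}$ satisfies an LDP on $[0,1]$ with speed $n$ and rate function $J_\alpha$. For $\alpha<1$,
\[
J_\alpha(\theta)=I_\alpha\Big(\frac{p\log(1/\theta)}{1-\alpha}\Big)\quad(0<\theta<1),\qquad J_\alpha(0)=J_\alpha(1)=\infty,
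\]
while $J_1(\theta)=\log(1/\theta)$. In particular $J_0=\mathcal I_p$.
\end{cor}

\begin{rmk}
For $k=1$ and $\mathbf C_{n,p}$, the constant in Corollary \ref{cor:small} differs from the constant $1/(\kappa\xi)$ printed in the arXiv version of \cite{KT}. The two agree after three changes there. The determinant should be removed from $\xi^2$, the curvature of the boundary should be evaluated at $\log\theta$ instead of $\theta$, and this curvature should enter with the opposite sign in part ii). One then gets $\xi^2=(G-a)^2(\psi'(G)-1/G)$ and $\kappa^2=1/(pG)$. The factor $\sqrt{pG}$ can be checked independently by applying Stirling's formula to the Dirichlet integral
\[
\E\,\cR_{n,1}^{np(G-a)}=n^{n(G-a)}\frac{\Gamma(na)}{\Gamma(nG)}\Big(\frac{\Gamma(G)}{\Gamma(a)}\Big)^n.
\]
\end{rmk}

The proof in \cite{KT} uses that $\cR_{n,1}$ is a fixed function of a two-dimensional sample mean, and this is not available for general $k$. In Section \ref{sec:rep} we write a multiple $W$ of $\log\cR_{n,k}$ as a sum of independent terms plus a correction, using the saddle point representation of $e_k$ from \cite{HS}. In Section \ref{sec:dens} we find the asymptotics of the Laplace transform of $W$ and prove a local limit theorem after exponential tilting. This follows the general scheme of \cite{BR,CS}, but we use only real Laplace transforms and get the required smoothness from the convexity of $W$ and integration by parts. Section \ref{sec:proof} completes the proofs.

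\section{Probabilistic Representation}\label{sec:rep}

Let $u,u_1,u_2,\dots$ be independent with density $e^{au-e^u}/\Gamma(a)$, so that $e^u$ is gamma distributed with shape $a$. By \cite{RR,SZ}, under $\mathbf C_{n,p}$ the $p$-th powers of the absolute values of the coordinates are jointly distributed as $e^{u_i}/\sum_{j\le n}e^{u_j}$, $i\le n$. With $\alpha=k/n$ and $e^v=(e^{v_i})_{i\le n}$ put
\[
W(v):=\frac n{1-\alpha}\log\frac{M_k(e^v)}{M_n(e^v)}=\frac1{\alpha(1-\alpha)}\Big(\log\frac{e_k(e^v)}{\binom nk}-\alpha\sum_{i=1}^nv_i\Big),\qquad v\in\R^n.
\]
This function is nonnegative, and it does not change if a constant is added to all coordinates. For the cone measure,
\begin{equation}\label{eq:rep}
-\frac{np}{1-\alpha}\log\cR_{n,k}\overset d=W(u_1,\dots,u_n).
\end{equation}
By \cite[Lemma 2]{NR}, the density of $\mathbf S_{n,p}$ with respect to $\mathbf C_{n,p}$ at $x$ is proportional to $(\sum_i|x_i|^{2p-2})^{1/2}$. Passing to the surface measure therefore amounts to inserting the weight $h/\E h$, where
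\begin{equation}\label{eq:h}
h(v):=\Big(\frac1n\sum_ie^{(2-2a)v_i}\Big)^{1/2}\Big(\frac1n\sum_ie^{v_i}\Big)^{a-1}\le\sqrt n.
\end{equation}
The function $h$ has the same invariance as $W$.

From now on $C$ and $\delta$ are positive constants that may change from line to line. Put $q(v):=\alpha e^v/(1-\alpha+\alpha e^v)$. For all $\alpha\in[0,1]$ we have $\varphi(0)=\varphi'(0)=0$, $q-\alpha=\alpha(1-\alpha)\varphi'$, and
\begin{equation}\label{eq:phi}
\varphi'=\frac{e^v-1}{1-\alpha+\alpha e^v},\qquad
\varphi''=\frac{e^v}{(1-\alpha+\alpha e^v)^2}=1+(1-2\alpha)\varphi'-\alpha(1-\alpha)\varphi'^2.
\end{equation}
Moreover $\varphi'''=(1-2q)\varphi''$, so $|\varphi'''|\le\varphi''$. Integrating this bound gives
\begin{equation}\label{eq:self}
e^{-|s|}\le\frac{\varphi''(v+s)}{\varphi''(v)}\le e^{|s|},\qquad |v|\le1+\varphi,\qquad|\varphi'|+\varphi''\le C(1+\varphi),
\end{equation}
with an absolute constant $C$. Directly from the definition,
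\begin{equation}\label{eq:growth}
\varphi(v)\le\frac{|v|}{1-\alpha}\quad(v\le0),\qquad\varphi(v)\le\min\Big\{\frac v\alpha,\frac{e^v}{1-\alpha}\Big\}\quad(v\ge0).
\end{equation}
For $(\alpha,\lambda)\in\Omega$ and $b>0$, the integral $Z$ is finite unless $\alpha=0$ and $b+\lambda\le0$. The set of parameters with $Z<\infty$ is relatively open in $[0,1]\times\R^2$, and locally uniformly on it
\begin{equation}\label{eq:dom}
e^{av-be^v-\lambda\varphi(v)}\le Ce^{-\delta(\varphi(v)+e^v)}.
\end{equation}
Indeed, near $\alpha=1$ the parameter $\lambda$ is bounded below by a positive constant, and elsewhere \eqref{eq:growth} applies. By \eqref{eq:self} and \eqref{eq:dom}, all moments used below are continuous in $(\alpha,\lambda,b)$ and smooth in $(\lambda,b)$.

\begin{lemma}\label{lem:par}
\begin{enumerate}
\item[i)] For $(\alpha,\lambda)\in\Omega$ there is a unique $b=b(\alpha,\lambda)$ with $Z<\infty$ and $\av{\varphi'}=0$, and it is continuous on $\Omega$. For this $b$ we have $b\av{e^v}=a$ and $c=\av{\varphi''}>\max\{0,\lambda\sigma^2\}$.
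\item[ii)] The function $\Lambda_\alpha(\lambda):=\log Z(\alpha,\lambda,b(\alpha,\lambda))$ satisfies $\Lambda_\alpha'=-\av\varphi$ and $\Lambda_\alpha''=\tau^2>0$. It tends to $-\infty$ as $\lambda\to\infty$.
\item[iii)] The map $(\alpha,\lambda)\mapsto(\alpha,-\Lambda'_\alpha(\lambda))$ is a homeomorphism of $\Omega$ onto $[0,1]\times(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Integration by parts gives $\lambda\av{\varphi'}+b\av{e^v}=a$ and
\begin{equation}\label{eq:ibp1}
\av{F'}=\lambda\Cov(F,\varphi')+b\Cov(F,e^v)\qquad\text{for }F=\varphi,\varphi'.
\end{equation}
Since $\varphi'$ and $e^v$ are strictly increasing, $\partial_b\av{\varphi'}=-\Cov(\varphi',e^v)<0$. This gives uniqueness. Once existence is known, it also gives continuity, and smoothness in $\lambda$.

For $\alpha=0$ the solution is $b=a$, and $e^v$ is then gamma distributed with shape and rate $a+\lambda$. For $\alpha>0$ write $b=e^m$. Then
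\[
Z=\E e^{-\lambda\varphi(u-m)},\qquad\partial_m\log Z=\lambda\av{\varphi'}.
\]
As $m\to\pm\infty$, $Z$ tends to $0$ if $\lambda>0$ and to $\infty$ if $\lambda<0$. So it has a critical point, which is its maximum in the first case and its minimum in the second. For $\lambda=0$ we take the minimizer of $\E\varphi(u-m)$. Finally, $c=\av{\varphi''}$ by \eqref{eq:phi}, and \eqref{eq:ibp1} yields $c-\lambda\sigma^2=b\Cov(\varphi',e^v)>0$.

ii) As $\partial_bZ=0$ at $b(\alpha,\lambda)$, we get $\Lambda_\alpha'=-\av\varphi$ and $\Lambda_\alpha''=\Var\varphi+(\partial_\lambda b)\Cov(\varphi,e^v)$. Differentiating $\av{\varphi'}=0$ gives $\partial_\lambda b=-b\Cov(\varphi,\varphi')/(c-\lambda\sigma^2)$. By \eqref{eq:ibp1}, $b\Cov(\varphi,e^v)=-\lambda\Cov(\varphi,\varphi')$. Hence $\Lambda_\alpha''=\tau^2$. Positivity is clear for $\lambda\ge0$. For $\lambda<0$ the Cauchy--Schwarz inequality gives $\tau^2\ge c\Var\varphi/(c-\lambda\sigma^2)>0$. Since $u$ has a bounded density, $Z\le C\int e^{-\lambda\varphi}\to0$ as $\lambda\to\infty$.

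iii) The function $t=-\Lambda_\alpha'(\lambda)$ is positive, jointly continuous and strictly decreasing in $\lambda$. So it suffices to find its limits at the two ends of the $\lambda$-interval. For $\lambda\geq1$ we have $\Lambda_\alpha(\lambda)\ge\log\E e^{-\lambda\varphi(u)}\ge-C-\frac12\log\lambda$. Hence $t\to0$ as $\lambda\to\infty$.

Now let $\lambda\downarrow-a(1-\alpha)$. For $\alpha=0$ we have $t=\log(a+\lambda)-\psi(a+\lambda)\to\infty$. For $0<\alpha<1$, pass to a subsequence on which $m$ converges in $[-\infty,\infty]$. Fatou's lemma gives $Z\to\infty$; for a finite limit this uses $a(1-\alpha)\varphi(v)\ge-av-C$. Thus $\Lambda_\alpha\to\infty$, which forces $t\to\infty$.

For $\alpha=1$ we have $1\ge Z\ge\E e^{-\lambda\varphi(u)}\to1$. Also $\av{e^{-v}}=1$, so $b=a/\av{e^v}\le a$. If $b\to b_0>0$ along a subsequence, Fatou's lemma applied to $\av{e^{-v}}=1$ shows that $\int e^{(a-1)v-b_0e^v}\dd v<\infty$. This is false because $a\le1$. So $b\to0$, the density of $\nu$ tends to zero locally uniformly, and $t\ge\av{|v|}-1\to\infty$.
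\end{proof}

The lemma shows that \eqref{eq:saddle} has a unique solution, that all quantities in Theorem \ref{thm:main} are continuous in $(\alpha,t)$, and that $I_\alpha(t)=\sup_\lambda(-\lambda t-\Lambda_\alpha(\lambda))$.

We next compare $W$ with sums. Let $\alpha=k/n$ and $q_i:=q(v_i)$. Let $P(v)$ be the probability of exactly $k$ successes in independent trials with success probabilities $q_1,\dots,q_n$, and put $L(v):=P(v)/P(0)$. Then $L=e_k(e^v)/\big(\binom nk\prod_i(1-\alpha+\alpha e^{v_i})\big)$, that is,
\begin{equation}\label{eq:WL}
W(v)=\sum_{i=1}^n\varphi(v_i)+\frac{\log L(v)}{\alpha(1-\alpha)}.
\end{equation}
For $0\le\beta\le1$ write $\chi_\beta:=(1-\beta)\varphi_\beta$.

\begin{lemma}\label{lem:comp}
For $1\le k\le n-1$, $\alpha=k/n$, $\beta=(k-1)/n$ and $v\in\R^n$,
\[
\min_{s\in\R}\sum_{i=1}^n\varphi_\alpha(v_i-s)\le W(v)\le\frac1{1-\alpha}\sum_{i=1}^n\chi_\beta(v_i).
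\]
\end{lemma}

\begin{proof}
The left inequality is the first inequality of \cite[Theorem 3.4]{BIP}. It also follows from \eqref{eq:WL} and Hoeffding's theorem \cite{Ho} that $L\ge1$ whenever $\sum_iq_i=k$.

For $k=1$ the right inequality is $\log M_1\le M_1-1$. For $\ell:=k-1\ge1$ it reads
\begin{equation}\label{eq:upper}
\log M_k(x)\le\frac1\ell\sum_{i=1}^n\log(1-\beta+\beta x_i),
\end{equation}
and we prove this for $x\in[0,\infty)^n$ by a reduction like that in \cite{Ho}. Fix the value of the right-hand side. Among the maximizers of $e_k$ on the resulting compact set, take one with the fewest nonzero coordinates. Suppose that $0<x_1<x_2$, and vary these two coordinates within the set. Then $x_1+x_2$, and hence $e_k$, is an affine function of $x_1x_2$. This product ranges over an interval $[0,y_0]$ and its present value is an interior point. So $e_k$ is constant, and we can make one more coordinate vanish, which is a contradiction.

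We may therefore assume that $j$ coordinates equal some $r>0$ and the others vanish, and that $j\ge k$. The function $f(s):=\log\frac{j-s}{n-s}$ is concave on $[0,\ell]$, and $\log M_k=\log r+\frac1{\ell+1}\sum_{i=0}^\ell f(i)$. The right-hand side of \eqref{eq:upper} minus $\log r$ is smallest at $r=(n-\ell)/(j-\ell)$, where it equals $\frac1\ell\int_0^\ell f$. By concavity,
\[
\sum_{i=0}^\ell f(i)=\sum_{i=1}^{\ell}\frac{f(i-1)+f(i)}2+\frac{f(0)+f(\ell)}2\le\Big(1+\frac1\ell\Big)\int_0^\ell f.
\]
This proves \eqref{eq:upper}.
\end{proof}

The correction in \eqref{eq:WL} has a limit of the same form whether or not $k$ is bounded.

\begin{lemma}\label{lem:L}
Let $1\le k=k_n\le n-1$ and $\alpha=k/n\to\alpha_*\in[0,1]$. Let $v=v^{(n)}\in\R^n$ satisfy $\sum_i\varphi'(v_i)=0$ and $\hat\sigma^2:=\frac1n\sum_i\varphi'(v_i)^2\to\sigma_*^2$, where $c_*:=1-\alpha_*(1-\alpha_*)\sigma_*^2>0$. Then
\[
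\frac{\log L(v)}{\alpha(1-\alpha)}\longrightarrow
\begin{cases}-\log c_*/(2\alpha_*(1-\alpha_*)),&0<\alpha_*<1,\\ \sigma_*^2/2,&\alpha_*\in\{0,1\}.\end{cases}
\]
\end{lemma}

\begin{proof}
We have $\sum_jq_j=k$. With $w=e^{\mathrm iy}-1$,
\[
P(v)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm iky}\prod_j(1+q_jw)\dd y,\qquad|1+q_jw|\le e^{-q_j(1-q_j)|w|^2/2}.
\]
Let $0<\alpha_*<1$. Then $s_n^2:=\sum_jq_j(1-q_j)\sim n\alpha(1-\alpha)c_*\to\infty$. Rescaling $y$ by $s_n$, the central limit theorem and dominated convergence give $P(v)\sim(2\pi s_n^2)^{-1/2}$. In the same way $P(0)\sim(2\pi n\alpha(1-\alpha))^{-1/2}$. Hence $L\to c_*^{-1/2}$.

Let $\alpha_*=0$. We use the first terms of the Krawtchouk expansion, cf.\ \cite{Ro}. Put $d_j:=q_j-\alpha$ and
\[
V:=\sum_jd_j^2=n\alpha^2(1-\alpha)^2\hat\sigma^2\le Ck\alpha.
\]
Then $\prod_j(1+q_jw)=(1+\alpha w)^n\Pi(\zeta)$, where $\zeta=w/(1+\alpha w)$ and $\Pi(\zeta)=\prod_j(1+d_j\zeta)$. Since $\sum_jd_j=0$ and $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$, we have $|\Pi(\zeta)|\le e^{V|\zeta|^2/2}$ on all of $\mathbb C$. It follows that
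\[
\big|\Pi(\zeta)-1+\tfrac12V\zeta^2\big|\le CV^{3/2}|\zeta|^3e^{V|\zeta|^2/2},
\]
by Cauchy's estimates if $V|\zeta|^2\le1$ and trivially otherwise. For large $n$ we have $|\zeta|\le2|w|$, so this remainder contributes to $P(v)$ at most
\[
C(k\alpha)^{3/2}\int_{-\pi}^\pi|w|^3e^{-k|w|^2/4}\dd y\le C\alpha^{3/2}k^{-1/2}\le C\alpha^{3/2}P(0).
\]
The last step is Stirling's formula. Computing a second difference of binomial probabilities,
\begin{align*}
\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm iky}w^2(1+\alpha w)^{n-2}\dd y
&=\frac{P(0)}{n(n-1)}\Big(\frac{k(k-1)}{\alpha^2}-\frac{2k(n-k)}{\alpha(1-\alpha)}+\frac{(n-k)(n-k-1)}{(1-\alpha)^2}\Big)\\
&=-\frac{P(0)}{(n-1)\alpha(1-\alpha)}.
\end{align*}
Thus $L=1+\frac n{2(n-1)}\alpha(1-\alpha)\hat\sigma^2+O(\alpha^{3/2})$, which gives the claim. The case $\alpha_*=1$ follows from the symmetry $(k,v)\mapsto(n-k,-v)$.
\end{proof}

\section{Density Approximation}\label{sec:dens}

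Throughout this section $1\le k=k_n\le n-1$, $\alpha=k/n$, and $\lambda=\lambda_n$ is such that
\[
(\alpha,\lambda)\to(\alpha_*,\lambda_*)\in\Omega.
\]
Here $n$ may run through a subsequence, and it is always assumed to be large. The quantities $b,\nu,Z,t,\sigma,c,\tau,\Delta,A$ are those belonging to $(\alpha,\lambda)$, and a star marks their limits. Constants may depend on the sequence but not on $n$.

Put $v_i:=u_i-\log b$. This shift changes neither $W$ nor $h$. With $D:=\sum_i\varphi(v_i)-W$, the law $\Pro$ of $v=(v_1,\dots,v_n)$ satisfies
\begin{equation}\label{eq:tilt}
e^{-\lambda W}\dd\Pro=Z^ne^{\lambda D}\dd\nu^{\otimes n}.
\end{equation}
Let $\Q$ be this measure normalized to have mass one.

\begin{proposition}\label{prop:laplace}
\begin{enumerate}
\item[i)] $\E e^{-\lambda W}=A\,e^{n\Lambda_\alpha(\lambda)}(1+o(1))$.
\item[ii)] $\E_\Q\exp(\delta(|v_1|+e^{v_1}))\le C$ for some $\delta>0$.
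\item[iii)] For fixed $\gamma\in[0,2]$ and $\eta>0$, $\ \Q\big[\,|\frac1n\sum_ie^{\gamma v_i}-\av{e^{\gamma v}}|>\eta\,\big]=O(n^{-2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the limit law of $D$ under $\nu^{\otimes n}$.} Let $\hat s$ minimize the strictly convex function $F(s):=\sum_i\varphi(v_i-s)$. By \eqref{eq:dom}, all moments of $\varphi'$ and $\varphi''$ are bounded in $n$. Since $\av{\varphi'}=0$, the variable $F'(0)/\sqrt n$ converges in law to $\sigma_*N$, with $N$ standard normal. Also $F''(0)/n\to c_*$ in probability. By \eqref{eq:self}, $e^{-|s|}\le F''(s)/F''(0)\le e^{|s|}$. Hence $\sqrt n\,\hat s$ is tight and
\[
D_0:=F(0)-F(\hat s)\overset d\longrightarrow\frac{\sigma_*^2N^2}{2c_*}.
\]
Furthermore $|\varphi'(v-s)-\varphi'(v)|\le|s|e^{|s|}\varphi''(v)$, so $\frac1n\sum_i\varphi'(v_i-\hat s)^2\to\sigma_*^2$ in probability. Applying \eqref{eq:WL} and Lemma \ref{lem:L} to the vector $(v_i-\hat s)_{i\le n}$ gives $W-F(\hat s)\to\Delta_*$ in probability. Therefore
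\[
\lambda D\overset d\longrightarrow\lambda_*\Big(\frac{\sigma_*^2N^2}{2c_*}-\Delta_*\Big).
\]
The exponential of the right-hand side has mean $A_*$. By \eqref{eq:tilt}, part i) follows once $e^{\lambda D}$ is shown to be uniformly integrable, and then also $\dd\Q\le Ce^{\lambda D}\dd\nu^{\otimes n}$. By splitting the sequence we may assume that $\lambda$ has constant sign.

\emph{Step 2: $\lambda\ge0$.} If $\lambda_*>0$, put $\mu:=\lambda$. If $\lambda_*=0$, then $\alpha_*<1$, and we let $\mu$ be a small positive constant. In both cases $\mu\ge\lambda$, $\delta\le\mu\le C$ and $c-\mu\sigma^2\ge\delta$. Let $f$ be the density of the measure $e^{\mu\varphi}\nu$. It is a bounded multiple of $e^{av-be^v+(\mu-\lambda)\varphi}$, so
\begin{equation}\label{eq:f}
f\text{ is log-concave}\qquad\text{and}\qquad f(v)\le Ce^{-\delta(|v|+e^v)}.
\end{equation}
This is clear in the first case. In the second it follows, for small $\mu$, from $\varphi''\le e^v/(1-\alpha)^2$ and \eqref{eq:dom}.

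By \eqref{eq:phi} and $F'(\hat s)=0$ we have $F''(\hat s)\le n$. Hence $F(\hat s+s)-F(\hat s)\le 2ns^2$ for $|s|\le1$. Lemma \ref{lem:comp} gives $D\le D_0$, and $D_0\ge0$. We obtain the pointwise bound
\begin{equation}\label{eq:mix}
e^{\lambda D}\le e^{\mu D_0}\le C\sqrt n\int_\R\prod_{i=1}^n\omega_s(v_i)\dd s,\qquad\omega_s(v):=e^{\mu(\varphi(v)-\varphi(v-s))}.
\end{equation}
The function $g(s):=\av{\omega_s}=\int e^{-\mu\varphi(v-s)}f(v)\dd v$ is a convolution of log-concave functions, hence log-concave \cite{Pr}. It satisfies
\[
g(0)=1,\qquad g'(0)=0,\qquad g''(0)=-\mu(c-\mu\sigma^2)\le-\delta,\qquad|g'''|\le C.
\]
The last bound holds because, by \eqref{eq:self}, the first three derivatives of $e^{-\mu\varphi}$ are uniformly bounded. Taylor's formula near $0$ and log-concavity now give
\begin{equation}\label{eq:g}
g(s)\le\exp(-\delta\min\{s^2,|s|\}),\qquad s\in\R.
\end{equation}
By \eqref{eq:self} and Gronwall's inequality, $|\varphi(v)-\varphi(v-s)|\le C|s|(1+\varphi(v))$ for $|s|\le1$. Together with \eqref{eq:dom} this yields $\av{(\omega_s-1)^2}\le Cs^2$ for small $|s|$. Since $g\le1$, also $\av{\omega_s^2}\le1+Cs^2$.

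Split the integral in \eqref{eq:mix} at $|s|=K/\sqrt n$. For fixed $K$, the inner part is bounded in $L^2(\nu^{\otimes n})$ by Minkowski's inequality. By \eqref{eq:g}, the mean of the outer part tends to $0$ as $K\to\infty$, uniformly in $n$. This proves uniform integrability, and hence i).

It follows that
\[
\Q\le C\sqrt n\int_\R g(s)^n\,\nu_s^{\otimes n}\dd s,\qquad\text{where }\nu_s:=\frac{\omega_s\,\nu}{g(s)}\le\frac{f(v)\dd v}{g(s)}.
\]
Part ii) is a consequence of \eqref{eq:f} and $\sqrt n\int g^{n-1}\le C$. For iii), choose $s_0>0$ so small that for $|s|\le s_0$ the mean of $e^{\gamma v}$ under $\nu_s$ is within $\eta/2$ of $\av{e^{\gamma v}}$. For these $s$, Markov's inequality with fourth moments bounds the $\nu_s^{\otimes n}$-probability of the event by $Cn^{-2}$. By \eqref{eq:g}, the range $|s|>s_0$ contributes an exponentially small amount.

\emph{Step 3: $\lambda<0$.} Now $\alpha_*<1$. Put $\beta=\alpha-1/n$ and $\rho:=(\chi_\beta-\chi_\alpha)/(1-\alpha)$. Lemma \ref{lem:comp} gives $\lambda D\le|\lambda|\sum_i\rho(v_i)$. From
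\begin{equation}\label{eq:chi}
-\partial_\alpha\chi_\alpha(v)=\int_1^{e^v}\frac{y-1}{(1-\alpha+\alpha y)^2}\dd y
\end{equation}
we get $0\le\rho\le C(1+e^{2v})/n$.

We claim that, for some fixed $r>1$, the density of $e^{r|\lambda|\rho}\nu$ is at most $Ce^{-\delta(|v|+e^v)}$. For $v\le0$ this follows from \eqref{eq:dom}, as $\rho$ is bounded there. For $v\ge0$, \eqref{eq:growth} gives
\[
|\lambda|\varphi+r|\lambda|\rho\le\frac{r|\lambda|}{1-\alpha}\,\chi_\beta\le\frac{r|\lambda|}{1-\alpha}\min\Big\{\frac v\beta,e^v\Big\}.
\]
If $\alpha_*>0$, the right-hand side is $O(v)$. If $\alpha_*=0$, then $b_*=a>|\lambda_*|$, and we take $r$ close to $1$. This proves the claim.

Consequently $\av{e^{r|\lambda|\rho}}\le1+r|\lambda|\av{\rho\, e^{r|\lambda|\rho}}\le1+C/n$. So $e^{\lambda D}$ is bounded in $L^r(\nu^{\otimes n})$, which proves i). Moreover $\Q\le C\tilde\nu^{\otimes n}$, where $\tilde\nu$ is the normalization of $e^{|\lambda|\rho}\nu$. Its density is at most $Ce^{-\delta(|v|+e^v)}$, and the means of $e^{\gamma v}$ under $\tilde\nu$ and $\nu$ differ by $O(1/n)$. Parts ii) and iii) follow as before.
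\end{proof}

\begin{proposition}\label{prop:llt}
Under $\Q$, the variable $\Xi:=(W-nt)/(\tau\sqrt n)$ converges in law to a standard normal variable. On $[-y_n,\infty)$, where $y_n:=t\sqrt n/(2\tau)$, it has a continuous density $f_n$, and
\[
\sup_{y\ge-y_n}|f_n(y)-\mathfrak n(y)|\to0.
\]
\end{proposition}

\begin{proof}
Fix $s\in\R$ and put $\lambda'=\lambda+s/(\tau\sqrt n)$. Apply Proposition \ref{prop:laplace} i) to $\lambda$ and to $\lambda'$. Since $A$ and $\Lambda''_\alpha=\tau^2$ are continuous on $\Omega$,
\[
\E_\Q e^{-s\Xi}=(1+o(1))\exp\Big(n\big[\Lambda_\alpha(\lambda')-\Lambda_\alpha(\lambda)-\Lambda_\alpha'(\lambda)(\lambda'-\lambda)\big]\Big)\to e^{s^2/2}.
\]
This proves the convergence in law. It remains to show that the densities are asymptotically equicontinuous.

\emph{Derivatives of $W$.} For fixed $v$, choose a $k$-element subset of $\{1,\dots,n\}$ with probability proportional to the product of the $e^{v_i}$ over its elements. Let $\pi_i$ be the probability that it contains $i$, and let $(\Sigma_{ij})$ be the covariance matrix of the indicators of these events. Then
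\[
\partial_iW=\frac{\pi_i-\alpha}{\alpha(1-\alpha)},\qquad\partial_i\partial_jW=\frac{\Sigma_{ij}}{\alpha(1-\alpha)}.
\]
In particular $W$ is convex. For $i\ne j$, the entry $\Sigma_{ij}$ has the sign of $e_{k-2}e_k-e_{k-1}^2$ evaluated at the other $n-2$ variables. It is therefore nonpositive by Newton's inequality. The rows of $(\Sigma_{ij})$ sum to zero, so $\sum_j|\Sigma_{ij}|=2\pi_i(1-\pi_i)$. Using $\pi_i(1-\pi_i)\le\alpha(1-\alpha)+(1-2\alpha)(\pi_i-\alpha)$, we find
\begin{equation}\label{eq:B}
0\le B:=\sum_{i,j}v_iv_j\,\partial_i\partial_jW\le2\sum_iv_i^2\big(1+(1-2\alpha)\partial_iW\big).
\end{equation}
The weights in the last sum are nonnegative and add up to $n$. So Proposition \ref{prop:laplace} ii) gives
\begin{equation}\label{eq:B2}
\E_\Q B\le2n\,\E_\Q\max_iv_i^2\le2n\,(n\E_\Q v_1^8)^{1/4}\le Cn^{5/4}.
\end{equation}

\emph{Integration by parts.} The density of $\Q$ is proportional to $e^{-U}$, where $U=\sum_i(be^{v_i}-av_i)+\lambda W$. For fixed $n$, all functions below and their first derivatives are bounded by polynomials in the $|v_i|$ and $e^{v_i}$. Thus Proposition \ref{prop:laplace} ii) justifies integrating by parts. From $\E_\Q[v_i^2\partial_iU]=2\E_\Q v_i$ we get
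\[
\big|\E_\Q[\lambda v_i^2\,\partial_iW]\big|=\big|\E_\Q[2v_i-v_i^2(be^{v_i}-a)]\big|\le C,
\]
and so \eqref{eq:B} yields $\lambda\E_\Q B\le Cn$. (For $\lambda\le0$ this is trivial.)

Let $\mathcal E:=\sum_iv_i\partial_i$ and $Y:=\mathcal EU-n$. Then $\E_\Q[\mathcal EF]=\E_\Q[FY]$ for smooth $F$ with the above growth. Taking $F=1$ and $F=Y$ gives $\E_\Q Y=0$ and
\begin{equation}\label{eq:Y}
\E_\Q Y^2=\E_\Q[\mathcal E^2U]=n+\E_\Q\Big[\sum_ibv_i^2e^{v_i}+\lambda B\Big]\le Cn.
\end{equation}
As $W$ is convex and $W(0)=0$, we have $\mathcal EW\ge W$. Also $\mathcal E^2W=\mathcal EW+B$. For $\phi\in C_c^\infty(0,\infty)$, the choice $F=\phi(W)/\mathcal EW$ gives
\[
\E_\Q\phi'(W)=\E_\Q[\phi(W)H],\qquad H:=\frac{Y+1}{\mathcal EW}+\frac B{(\mathcal EW)^2}.
\]
So on $(0,\infty)$ the distributional derivative of the law of $W$ is the locally finite measure $-\E_\Q[H;W\in\mathrm dw]$. Hence $W$ has a density $f_W$ there. The latter measure then has no atoms, so $f_W$ is continuous. For $nt/2\le w<w'$, \eqref{eq:B2} and \eqref{eq:Y} give
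\[
|f_W(w')-f_W(w)|\le\E_\Q[\,|H|;w<W\le w']\le Cn^{-1/2}\,\Q[w<W\le w']^{1/2}+Cn^{-3/4}.
\]

\emph{Conclusion.} The distribution function of $\Xi$ converges uniformly to the standard normal one. After rescaling, the last display becomes
\[
|f_n(y')-f_n(y)|\le C|y'-y|^{1/2}+o(1),\qquad\text{uniformly in }y,y'\ge-y_n.
\]
Fix $0<\eta<1$. The averages of $f_n$ and of $\mathfrak n$ over $[y,y+\eta]$ differ by $o(1)$, uniformly in $y\geq -y_n$. Hence $\limsup_n\sup_{y\ge-y_n}|f_n(y)-\mathfrak n(y)|\le C\sqrt\eta$, and we let $\eta\downarrow0$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The statements on the sign of $\lambda$ hold because $\lambda$ is a decreasing function of $t$. The set $[0,1]\times[\varepsilon,1/\varepsilon]$ is compact. To prove uniformity, it therefore suffices to treat sequences along which $(\alpha,t)$ converges and the same one of the cases i) and ii) occurs. By Lemma \ref{lem:par} iii), we are then in the setting of Section \ref{sec:dens}. We may also assume that $z:=|\lambda|\tau\sqrt n$ converges in $[0,\infty]$.

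By \eqref{eq:rep}, the event in question corresponds to $E:=\{\Xi<0\}$ in case i) and to $E:=\{\Xi>0\}$ in case ii). On $E$ we have $\lambda(W-nt)=-z|\Xi|$. For every function $F\ge0$, Proposition \ref{prop:laplace} i) gives
\begin{equation}\label{eq:untilt}
\E[F;E]=A\,e^{-nI_\alpha(t)}\,\E_\Q\big[Fe^{-z|\Xi|};E\big]\,(1+o(1)).
\end{equation}
We claim that
\begin{equation}\label{eq:psi}
\E_\Q\big[e^{-z|\Xi|};E\big]=\Psi(z)(1+o(1)).
\end{equation}
If $z$ has a finite limit, this follows from the convergence of $\Xi$ in law. If $z\to\infty$, the local statement of Proposition \ref{prop:llt} shows that the left-hand side is $\Psi(z)+o(1/z)+O(e^{-zy_n})$. Since $y_n\to\infty$ and $\Psi(z)\sim1/(z\sqrt{2\pi})$, the claim follows, and so does the last sentence of the theorem. Taking $F=1$ in \eqref{eq:untilt} settles the case of the cone measure.

For the surface measure the probability is $\E[h;E]/\E h$, with $h$ from \eqref{eq:h}. Recall that $\av{e^v}=a/b$, and put
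\[
\bar h:=a^{a-1}\av{(be^v)^{2-2a}}^{1/2}.
\]
By Proposition \ref{prop:laplace} iii), $\Q[\,|h-\bar h|>\eta]=O(n^{-2})$ for every $\eta>0$. As $h\le\sqrt n$, this event contributes $O(n^{-3/2})$ to the $\Q$-expectation in \eqref{eq:untilt} with $F=h$. This is negligible because $\Psi(z)\ge\delta/\sqrt n$. So \eqref{eq:psi} gives
\[
\E_\Q\big[he^{-z|\Xi|};E\big]=\bar h\,\Psi(z)(1+o(1)).
\]
The same concentration bound under $\Pro$, from Markov's inequality with fourth moments, shows that $\E h\to a^{a-1}(\Gamma(2-a)/\Gamma(a))^{1/2}$. Hence $\bar h/\E h=S(1+o(1))$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:small}]
Put $T:=p\log(1/\theta)$, so that $(\alpha,t)\to(0,T)$. At this limit point $b=a$, $\lambda=G-a\ne0$, and $e^v$ is gamma distributed with shape and rate $G$. Therefore
\[
\sigma^2=\frac1G,\qquad c=1,\qquad\Cov(\varphi,\varphi')=0,\qquad\tau^2=\psi'(G)-\frac1G,\qquad A=\sqrt{pG}\;e^{-(G-a)/(2G)},
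\]
and $S$ has the stated value. Also $\log Z=a\log a-\log\Gamma(a)+\lambda+\log\Gamma(G)-G\log G$, which gives $I_0(T)=\mathcal I_p(\theta)$. By continuity, only the exponent remains to be expanded.

Write $\lambda=(1-\alpha)\mu$, so that $\lambda\varphi=\mu\chi_\alpha$. Then \eqref{eq:saddle} reads $\av{\chi_\alpha'}=0$, $\av{\chi_\alpha}=T$, and $j(\alpha):=I_\alpha(T/(1-\alpha))=-\mu T-\log Z$. By \eqref{eq:chi}, for $0\le\alpha\le1/2$ every $\alpha$-derivative of $\chi_\alpha$ or $\chi'_\alpha$ is bounded by a polynomial in $e^v$. In view of \eqref{eq:dom}, the two equations are thus continuously differentiable in $(\alpha,\mu,b)$ up to $\alpha=0$. Their Jacobian with respect to $(\mu,b)$ is invertible, since $\partial_b\av{\varphi'}<0$ and $\tau^2>0$. So $\mu$ and $b$ are Lipschitz functions of $\alpha$ near $0$.

The expression $-\mu T-\log Z$ is stationary in $\mu$ and $b$. Hence $j'(\alpha)=\mu\av{\partial_\alpha\chi_\alpha}$, which is also Lipschitz near $0$. Its value at $0$ is $-\frac12(G-a)\av{(e^v-1)^2}=-(G-a)/(2G)$. We conclude that
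\[
nI_\alpha(t)=n\,\mathcal I_p(\theta)-k\,\frac{G-a}{2G}+O\Big(\frac{k^2}n\Big),
\]
and the result follows from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ldp}]
Let $\alpha<1$. The function $I_\alpha$ is strictly convex and vanishes only at $t_\alpha$. It tends to infinity as $t\to\infty$, because negative $\lambda$ are allowed in its Legendre representation. It also tends to infinity as $t\downarrow0$, because $\Lambda_\alpha(\lambda)\to-\infty$ as $\lambda\to\infty$. Thus $J_\alpha:[0,1]\to[0,\infty]$ is continuous, and strictly monotone on either side of its zero $\theta_\alpha$. Theorem \ref{thm:main} and the joint continuity of $I$ give
\begin{align*}
\tfrac1n\log\Pro[\cR_{n,k_n}>\theta]&\to-J_\alpha(\theta)\qquad(\theta_\alpha<\theta<1),\\
\tfrac1n\log\Pro[\cR_{n,k_n}<\theta]&\to-J_\alpha(\theta)\qquad(0<\theta<\theta_\alpha).
\end{align*}
The LDP upper bound follows by covering a closed set with two tails. The lower bound follows by writing an interval as a difference of two tails.

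Let $\alpha=1$. By the same reasoning it suffices to show that $\frac1n\log\Pro[\cR_{n,k_n}<\theta]\to\log\theta$ for $0<\theta<1$. The density of $\mathbf S_{n,p}$ with respect to $\mathbf C_{n,p}$ lies between $n^{-1/2}$ and $n^{1/2}$ \cite[Proposition 2.7]{FJP}, so we may work with the cone measure. By \eqref{eq:rep} and Lemma \ref{lem:comp}, $-np\log\cR_{n,k_n}\le\sum_i\chi_\beta(u_i)$, where $\beta=(k_n-1)/n\to1$. By \eqref{eq:growth} we have $0\le\chi_\beta(v)\le|v|$ for $\beta\ge1/2$, and $\chi_\beta\to0$ pointwise. Hence $\E e^{\mu\chi_\beta(u)}\to1$ for $0<\mu<a$. Chernoff's bound followed by $\mu\uparrow a$ gives the upper bound. For the lower bound, Maclaurin's inequality yields
\[
-p\log\cR_{n,k_n}\ge-p\log\cR_{n,n-1}\ge-\frac{u_1}n+\frac1{n(n-1)}\sum_{i=2}^nu_i-\frac{\log n}{n-1}.
\]
The last two terms are independent of $u_1$ and tend to zero in probability. Since $\Pro[u_1<-ns]=e^{-ans+O(1)}$ for $s>0$, letting $s\downarrow p\log(1/\theta)$ finishes the proof.
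\end{proof}

\end{document}
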